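# PPO-KL takes exponential time under every schedule of its coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL-penalised form of Proximal Policy Optimization (PPO) has one main design choice, a scalar penalty coefficient. With tabular policies and exact advantages it is the natural policy gradient method, and a good schedule for the coefficient solves any discounted MDP in a number of iterations proportional to the horizon $H=1/(1-\gamma)$. Linear programming needs time polynomial in $\log H$. We show that no schedule closes this gap. There are MDPs with $S$ states and polynomial description length on which every schedule needs $2^{\Omega(S)}$ iterations to reach constant accuracy. There are also MDPs with $O(\log^2H)$ states on which every schedule needs $H^{\Omega(1)}$ iterations. The schedule may be chosen with full knowledge of the MDP and combined with any schedule of entropy regularisation. Per-sample coefficients escape the bound. A coefficient that imitates the clip reaches the same accuracy on the first family in polynomially many iterations. With an occupancy bonus, it solves every MDP in a number of iterations polynomial in its size and logarithmic in the horizon and the accuracy.

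## 1 Introduction

PPO [1] keeps each policy near the previous one, either by clipping probability ratios or by a Kullback–Leibler penalty inherited from TRPO [2]. Colletti and Holzinger [3] observed that the gradient of the clipped objective is that of a KL penalty whose coefficient changes from sample to sample. They argue that the important distinction is therefore between scalar and per-sample coefficients. Their evidence is a comparison with two scalar schedules on control benchmarks. It leaves open whether a scalar coefficient is inherently weaker or merely needs a better schedule.

The theory of the scalar method consists largely of better schedules. Its tabular form is natural policy gradient [4], also called policy mirror descent. A constant coefficient gives a rate independent of the number of states [5]. Line search [6], geometric schedules [7] and entropy regularisation [8, 9] give linear rates. Ju and Lan [10] obtain a strongly polynomial method when the discount is fixed. All these bounds are polynomial in the horizon. Johnson, Pike-Burke and Rebeschini [11] prove the rate $\gamma^k$ and show that no schedule beats it during the first $\Theta(S)$ iterations. That is the strongest lower bound for arbitrary schedules known to us, and it is compatible with a schedule that solves every MDP in $O(S)$ iterations. Exponential lower bounds are known for unpreconditioned softmax policy gradient [12] and for specific switching rules in policy iteration [13–18]. The latter include Howard's rule, which is the limit of a vanishing coefficient. They do not address a method that can vary its step freely.

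We prove that **every** schedule takes exponential time on one explicit family of MDPs (Theorem 1). The bound covers fixed and adaptive PPO-KL, natural policy gradient with any line search, and soft policy iteration with any annealing of the temperature. It holds at constant accuracy on the normalised value scale.

We then show that the restriction to a scalar is responsible. A per-sample coefficient proportional to the absolute advantage, which idealises the clip, is exponentially faster on the same MDPs (Theorem 2). With a barrier bonus added to the reward, this update solves every MDP in a number of iterations logarithmic in the horizon (Theorem 3). Convergence guarantees for other models of PPO-Clip appear in [19–21].

The construction borrows three ideas from lower bounds for policy iteration: nested counters [13], distracting actions that postpone a valuable switch [14, 15], and low-probability transitions that rescale advantages [15, 17, 18]. The analysis uses the known fact that KL penalties average past value functions [22]. The new ingredient is a family of decoy actions. It forces each undecided state to accumulate KL movement whenever any part of the policy does, whatever the step sizes.

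Section 2 defines the updates. Section 3 proves the lower bound and Section 4 the two upper bounds. Sections 5 and 6 discuss their scope and what remains open.

## 2 Background

### 2.1 Values and advantages

An MDP has $S$ states, a finite action set $\mathcal A$, rewards in $[0,1]$ and discount $\gamma$. We write $H=1/(1-\gamma)$ and normalise values to lie in $[0,1]$:

$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad Q^\pi=(1-\gamma)r+\gamma PV^\pi,\qquad A^\pi=Q^\pi-V^\pi .$$

Policies are tabular, values are computed exactly, and every method starts from the uniform policy $\pi_0$.

Let $q^\pi$ be the normalised discounted occupancy of state–action pairs from a given initial distribution. The performance difference identity [23] states that, for any reward function,

$$\langle q^{\pi'}-q^\pi,r\rangle=H\,\langle q^{\pi'},A^\pi\rangle. \tag{1}$$

### 2.2 PPO-KL

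A *schedule* is any sequence of pairs $\beta_k,\tau_k\ge0$ with $\beta_k+\tau_k>0$. Here $\beta_k$ is the proximal coefficient and $\tau_k$ is an optional temperature. Let $V_k$ be the regularised value of $\pi_k$, defined by

$$Q_k=(1-\gamma)r+\gamma PV_k,\qquad V_k(s)=\langle\pi_k(\cdot|s),Q_k(s,\cdot)\rangle-\tau_k\,\mathrm{KL}\big(\pi_k(\cdot|s)\,\|\,\pi_0(\cdot|s)\big). \tag{2}$$

In each state, $\pi_{k+1}$ maximises $\langle p,Q_k\rangle-\tau_k\mathrm{KL}(p\|\pi_0)-\beta_k\mathrm{KL}(p\|\pi_k)$ over distributions $p$. Thus

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)^{\omega_k}e^{\eta_kQ_k(s,a)},\qquad \eta_k=\frac1{\beta_k+\tau_k},\qquad\omega_k=1-\eta_k\tau_k\in[0,1]. \tag{3}$$

With $\tau_k=0$, this is the standard theoretical form of PPO-KL [24]. It is also the natural gradient step for softmax policies [5], along which TRPO performs its line search. With $\beta_k=0$ it is soft policy iteration.

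### 2.3 The clipped step

When $\tau_k=0$, update (3) multiplies $\pi_k(a|s)$ by $\exp(A^{\pi_k}(s,a)/\beta_k)$ and normalises. Replacing $\beta_k$ by the per-sample coefficient $|A^{\pi_k}(s,a)|/\epsilon$, with $0<\epsilon\le1$, gives

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\epsilon\,\operatorname{sgn}A^{\pi_k}(s,a)\big),\qquad \operatorname{sgn}0=0. \tag{4}$$

We call (4) the *clipped step*. Before normalisation, each ratio is the point closest to $1$ that maximises its own term of the PPO-Clip objective with range $[e^{-\epsilon},e^\epsilon]$.

## 3 The limits of a scalar coefficient

### 3.1 The hard MDP

Fix integers $b,n\ge2$ and put

$$B=2b,\qquad N=2Bn,\qquad m=N^2,\qquad\kappa=1-1/B.$$

Then $N\ge16$, $B\le N/4$ and $\kappa^{B-1}>1/e$. For $1\le i\le n+1$ define

$$c_i=\frac{(10BN^3)^{1-i}}{80B},\qquad\alpha_i=N^{-15(n+1-i)},$$

and let $\gamma=1-\alpha_1/N$.

The MDP $\mathcal M_{b,n}$ has two absorbing states, *win* and *lose*, in which all actions are identical. The reward is $1$ at *win* and $0$ elsewhere. The policy stays uniform at these two states, so their values in (2) are always $1$ and $0$. The other $N$ states are called *units*. They are $x_{ij}$ and $y_{ij}$, with level $1\le i\le n$ and position $1\le j\le B$.

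A *form* is an affine function $F(v)=f_0+\sum_zf_zv_z$ of the vector $v$ of unit values. Its norm is $\|F\|=|f_0|+\sum_z|f_z|$. A form with nonnegative coefficients and norm at most $\gamma$ is the action value of a valid action. That action moves to unit $z$ with probability $f_z/\gamma$, to *win* with probability $f_0/\gamma$, and to *lose* otherwise. We specify actions by their forms.

Define the forms

$$M=\frac14+\frac1{2N}\sum_zv_z,\qquad u_z=v_z-M,\qquad\sigma_{ij}=\kappa u_{x_{ij}}-u_{y_{ij}},$$

$$I_1=\frac18,\qquad I_{i+1}=N^{-3}\sum_{j=1}^B(-1)^{j+1}\sigma_{ij}.$$

Each unit $z$ has a *target* $\Delta_z$ and a *rate* $\alpha_z$.

| Unit | Target $\Delta_z$ | Rate $\alpha_z$ |
|---|---|---|
| $x_{i1}$ | $I_i-c_i$ | $\alpha_i$ |
| $x_{ij}$, $j\ge2$ | $\kappa u_{x_{i,j-1}}-c_i$ | $\alpha_i$ |
| $y_{ij}$ | $\kappa u_{x_{ij}}-c_i$ | $1$ |

Let $C_z=\alpha_z(\Delta_z-u_z)$. Let $\mathcal F$ be the indexed family of the $2N$ forms

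$$F_{z,1}=C_z/m,\qquad F_{z,0}=-u_z/(m-1).$$

Every unit $z$ has the following $2N+1$ actions.

| Action | Action value | Advantage form $A_{z,a}$ |
|---|---|---|
| commit | $(1-\alpha_z)v_z+\alpha_z(M+\Delta_z)$ | $C_z$ |
| decoy $F\in\mathcal F$ | $M+F$ | $F-u_z$ |

**Validity.** Every coefficient of $M$ is at least $1/(2N)$. Also $\|M\|=3/4$ and $\|u_z\|\le7/4$, so $\|I_i\|\le N^{-2}$ for $i\ge2$. The form $M+\Delta_z$ has nonnegative coefficients and norm at most $1-1/N$ in each of three cases.

- For $x_{11}$ it equals $M+1/8-c_1$.
- For $x_{i1}$ with $i\ge2$, we have $\|\Delta_z\|\le1/(2N)$.
- For the remaining units it equals $\kappa v_x+M/B-c_i$ for some unit $x$, where $c_i\le1/(4B)$. Its norm is at most $1-1/(4B)$.

Hence the commit action has norm at most $1-\alpha_z/N\le\gamma$ and is valid. Moreover $\|C_z\|\le2\alpha_z$, so every $F\in\mathcal F$ has $\|F\|\le2/m\le1/(2N)$. The decoys are therefore valid too.

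**The optimal value.** Order the units by level, with the $x$'s before the $y$'s and then by position. Each target depends only on the $u$'s of earlier units, so the equations

$$u^*_z=\max\{\Delta_z(u^*),0\} \tag{5}$$

have a unique solution. The map $v\mapsto u$ is invertible, since

$$M=\frac12+\frac1N\sum_zu_z. \tag{6}$$

At the vector $v$ corresponding to $u^*$, all forms $C_z$ and $-u_z$ are nonpositive, and hence so are all advantages. At each unit $z$, either commit or the decoy $F_{z,0}$ has advantage zero. This vector solves the Bellman optimality equation and is therefore $V^*$.

The MDP thus encodes a network of rectifiers. As the units $x_{i1},x_{i2},\dots$ switch on in turn, the input $I_{i+1}$ of the next level rises $b$ times. We will show that no schedule can skip any of these rises.

### 3.2 Accumulated KL

Fix a schedule. Define linear functionals $\theta_k$ on forms by

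$$\theta_0=0,\qquad\theta_{k+1}[F]=\omega_k\theta_k[F]+\eta_kF(V_k).$$

By (3), $\pi_k(a|z)\propto\exp\theta_k[A_{z,a}]$. More precisely,

$$\theta_k[A_{z,a}]=\rho_k(z)+\log\big(|\mathcal A|\,\pi_k(a|z)\big),\qquad\rho_k(z)=\log\Big(\frac1{|\mathcal A|}\sum_ae^{\theta_k[A_{z,a}]}\Big). \tag{7}$$

**Lemma 1.** For every unit $z$,
$$\rho_{k+1}(z)=\omega_k\rho_k(z)+\mathrm{KL}\big(\pi_k(\cdot|z)\,\|\,\pi_{k+1}(\cdot|z)\big).$$
In particular, $\rho_k(z)\ge0$.

*Proof.* Write $K=\mathrm{KL}(\pi_k(\cdot|z)\|\pi_0(\cdot|z))$. Under $\pi_k(\cdot|z)$, the mean of $\theta_k[A_{z,a}]$ is $\rho_k(z)+K$ by (7). The mean of $A_{z,a}(V_k)$ is $\tau_kK$ by (2). Since $\eta_k\tau_k=1-\omega_k$,

$$\sum_a\pi_k(a|z)\,(\theta_k-\theta_{k+1})[A_{z,a}]=(1-\omega_k)\rho_k(z). \tag{8}$$

By (7), the divergence in the lemma is the left side of (8) plus $\rho_{k+1}(z)-\rho_k(z)$. Nonnegativity follows from $\rho_0=0$. ∎

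Conditional on playing a decoy, every unit chooses it from the same distribution $p_k(F)\propto e^{\theta_k[F]}$. Define

$$g_k=\mathrm{KL}(p_k\|p_{k+1}),\qquad G_0=0,\qquad G_{k+1}=\omega_kG_k+g_k.$$

The next lemma is the central estimate. It says that the movement of this one distribution controls the accumulated KL of every unit.

**Lemma 2.** For every unit $z$ and every $k$, $\ \rho_k(z)\le N^7G_k+\log N$.

*Proof.* For any linear functional $\theta$ on forms, let $p(F)\propto e^{\theta[F]}$. Let $\nu(z,a)\propto e^{\theta[A_{z,a}]}$ be a distribution on all unit–action pairs.

We first compare variances under $\nu$ and $p$. Since $C_z=mF_{z,1}$ and $F-u_z=F+(m-1)F_{z,0}$,

$$\nu(z,\text{commit})=\frac{p(F_{z,1})^m}{W},\qquad\nu(z,F)=\frac{p(F_{z,0})^{m-1}p(F)}{W},$$

where $W=\sum_z\big(p(F_{z,1})^m+p(F_{z,0})^{m-1}\big)$. The largest entry $p_{\max}$ of $p$ is at least $1/(2N)$, and $W\ge p_{\max}^m$. Therefore

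$$\nu(z,\text{commit})\le4N^2p(F_{z,1}),\qquad\nu(z,F)\le4N^2p(F_{z,0})\,p(F).$$

Let $\zeta$ be another linear functional and put $d_F=\zeta[F]-\mathbb E_p\zeta[F]$. Centring $\zeta[A_{z,a}]$ at $m\,\mathbb E_p\zeta[F]$ gives

$$
\begin{aligned}
\operatorname{Var}_\nu\zeta[A_{z,a}]
&\le4N^2\sum_z\Big(p(F_{z,1})\,m^2d_{F_{z,1}}^2+p(F_{z,0})\big((m-1)^2d_{F_{z,0}}^2+\mathbb E_pd_F^2\big)\Big)\\
&\le4N^2(m^2+1)\operatorname{Var}_p\zeta[F]\;\le\;N^7\operatorname{Var}_p\zeta[F].
\end{aligned}
$$

Now take $\zeta=\theta_{k+1}-\theta_k$ and $\theta=\theta_k+h\zeta$ for $h\in[0,1]$. Let $\nu_k$ be the distribution belonging to $\theta_k$. Taylor's formula for the log-partition function gives

$$\mathrm{KL}(\nu_k\|\nu_{k+1})=\int_0^1(1-h)\operatorname{Var}_\nu\zeta[A_{z,a}]\,dh\le N^7\int_0^1(1-h)\operatorname{Var}_p\zeta[F]\,dh=N^7g_k.$$

Finally, let $\Psi_k=\log\big(\frac1N\sum_ze^{\rho_k(z)}\big)$. The marginal of $\nu_k$ on units is $w(z)=e^{\rho_k(z)-\Psi_k}/N$, and its conditional at $z$ is $\pi_k(\cdot|z)$. By (8),

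$$\mathrm{KL}(\nu_k\|\nu_{k+1})=\Psi_{k+1}-\Psi_k+(1-\omega_k)\sum_zw(z)\rho_k(z)\ge\Psi_{k+1}-\omega_k\Psi_k.$$

The inequality holds because $\sum_zw(z)\rho_k(z)-\Psi_k$ is the divergence of $w$ from the uniform distribution. Induction gives $\Psi_k\le N^7G_k$, and $\rho_k(z)\le\Psi_k+\log N$. ∎

### 3.3 Open and committed units

Call a unit $z$ *committed* at time $k$ if $\pi_k(\text{commit}\,|\,z)>1/2$, and *open* otherwise. All units are open at time $0$.

For $k\ge1$ put $T_k=\theta_k[1]>0$ and $\bar F=\theta_k[F]/T_k$. Thus $\bar F$ is $F$ evaluated at a weighted average of $V_0,\dots,V_{k-1}$. The time will be clear from context. Define the error level

$$\xi_k=\frac{2N^7(G_k+1)}{T_k}\quad(k\ge1),\qquad\xi_0=0.$$

**Lemma 3.** At every time $k\ge1$ and for every unit $z$:

(a) $\bar u_z\ge-\xi_k$ and $\bar u_z\ge\bar\Delta_z-\xi_k/\alpha_z$.

(b) If $z$ is open at time $k$ or at time $k-1$, then $\bar u_z\le\xi_k$.

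(c) If $z$ is committed at time $k$, then $\theta_k[C_z]\ge\rho_k(z)+1$. In particular $\bar u_z<\bar\Delta_z$.

*Proof.* Put $E=N^7(G_k+1)$, so that $\xi_k=2E/T_k$. By Lemma 2 and (7), every $\rho_k(z)$ and every $\theta_k[A_{z,a}]$ is at most $E$. Both $mF_{z,1}=C_z$ and $mF_{z,0}=F_{z,0}-u_z$ are advantage forms. Hence $\theta_k[F]\le E/m$ for all $F\in\mathcal F$, which gives (a).

For (b), let $o$ be the total probability of the decoys under $\pi_k(\cdot|z)$. Some decoy $F$ has probability at least $o/|\mathcal A|$. Applying (7) to it yields

$$\theta_k[u_z]\le E/m-\rho_k(z)+\log(1/o).$$

If $z$ is open at time $k$, then $\log(1/o)\le\log2$. If it is open at time $k-1$, Lemma 1 and data processing for the event "a decoy is played" give $\rho_k(z)\ge\frac12\log(1/o)-\log2$. In both cases
$$\theta_k[u_z]\le E/m+\rho_k(z)+2\log2\le2E.$$

Part (c) follows from (7), since $\log(|\mathcal A|/2)\ge1$. ∎

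Lemma 3 has three consequences, valid at every time $k\ge1$ with $\xi=\xi_k$:

$$\bar u_z\le\max\{\bar\Delta_z,\xi\}, \tag{9}$$

$$\bar\Delta_z<-\xi\quad\Longrightarrow\quad z\text{ is open and }|\bar u_z|\le\xi, \tag{10}$$

$$\big|\bar\sigma_{ij}-\min\{\kappa\bar u_{x_{ij}},c_i\}\big|\le\xi. \tag{11}$$

For (11), note that $y_{ij}$ has rate $1$. By (a) and (9), $\bar u_{y_{ij}}$ is then within $\xi$ of $\max\{\kappa\bar u_{x_{ij}}-c_i,0\}$.

An open unit accumulates at least half of the movement of $p_k$, and its small commit advantage must overcome that amount. It can therefore commit only when the error level is small.

**Lemma 4.** Let $k<t$. Suppose that $\xi_k\le\alpha_ic_i$, and that $z=x_{ij}$ is open at times $k,\dots,t-1$ and committed at time $t$. Then $\xi_t\le\alpha_{i+1}c_{i+1}$.

*Proof.* For $k\le l<t$, the chain rule for KL and Lemma 1 give $\rho_{l+1}(z)\ge\omega_l\rho_l(z)+g_l/2$. With $\Omega=\omega_k\cdots\omega_{t-1}$, it follows that $G_t\le\Omega G_k+2\rho_t(z)$. By Lemma 3(c),
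$$G_t+1\le\Omega G_k+2\theta_t[C_z].$$
Since $T_t\ge\Omega T_k$, and $G_k=0$ when $k=0$, we obtain

$$\xi_t\le\xi_k+4N^7\bar C_z. \tag{12}$$

All bars in this proof refer to time $t$.

It remains to bound $\bar C_z$. For $i\ge2$, (11) and Lemma 3(a) give $-2\xi_t\le\bar\sigma_{i-1,l}\le c_{i-1}+\xi_t$ for every $l$. Hence

$$\bar I_i\le N^{-3}b\,(c_{i-1}+3\xi_t)\le5B^2c_i+\xi_t.$$

The final bound also holds for $I_1=10Bc_1$. Applying (9) along the level gives $\bar\Delta_z\le5B^2c_i+\xi_t$. Therefore $\bar C_z\le\alpha_i(5B^2c_i+2\xi_t)$.

Insert this in (12) and use $8N^7\alpha_i\le1/2$:

$$\xi_t\le2\xi_k+40N^7B^2\alpha_ic_i\le N^{10}\alpha_ic_i\le\alpha_{i+1}c_{i+1}.$$

The last inequality uses $10B\le N^2$. ∎

### 3.4 Counting sweeps

A *sweep of level $i$* is a pair of times $k<k'$ such that:

- $\xi_k\le\alpha_ic_i$;
- all of $x_{i1},\dots,x_{iB}$ are open at time $k$;
- $x_{iB}$ is committed at time $k'$.

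**Lemma 5.** For every sweep $(k,k')$ of level $i$ there are times $k<t_1<\dots<t_B\le k'$ with the following property. If $i<n$, each of the $b$ pairs $(t_1,t_2),\dots,(t_{B-1},t_B)$ is a sweep of level $i+1$.

*Proof.* Let $t_j$ be the first time after $k$ at which $x_{ij}$ is committed. Then $t_B\le k'$. Fix any $j$ for which $t=t_j$ is finite, and take all bars at time $t$. By Lemma 4,

$$\xi:=\xi_t\le\alpha_{i+1}c_{i+1}<c_i/2.$$

*Positions $l<j$.* Suppose that $x_{i,l+1}$ is committed at time $t$. By Lemma 3(a) and (c), $\kappa\bar u_{x_{il}}>c_i-\xi>\xi$. By Lemma 3(b), $x_{il}$ is then committed at both times $t$ and $t-1$. Descending from $l=j-1$, we conclude for every $l<j$ that $t_l<t_j$. By (11) we also have $|\bar\sigma_{il}-c_i|\le2\xi$.

Starting from $j=B$, this shows that all the $t_j$ are finite and strictly increasing.

*Positions $l\ge j$.* The unit $x_{ij}$ was open at time $t-1$, so $|\bar u_{x_{ij}}|\le\xi$. The next target is at most $\xi-c_i<-\xi$. Repeated use of (10) gives $|\bar u_{x_{il}}|\le\xi$ for all $l\ge j$. By (11), $|\bar\sigma_{il}|\le2\xi$.

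Now let $i<n$ and write $c=c_{i+1}$, so that $\xi<c/2$. Since $N^{-3}c_i=10Bc$, the two cases give

$$\big|\bar I_{i+1}-10Bc\cdot\mathbf 1\{j\text{ even}\}\big|\le2BN^{-3}\xi\le\xi.$$

*Case $j$ odd.* The target of $x_{i+1,1}$ is at most $\xi-c<-\xi$. Repeated use of (10) shows that all of $x_{i+1,1},\dots,x_{i+1,B}$ are open. Together with $\xi\le\alpha_{i+1}c$, this makes $t_j$ a valid start of a sweep of level $i+1$.

*Case $j$ even.* Here $\bar I_{i+1}\ge9Bc$. Lemma 3(a) gives $\bar u_z\ge\bar\Delta_z-c$ for each $z=x_{i+1,l}$. Therefore

$$\bar u_{x_{i+1,B}}\ge\kappa^{B-1}\bar I_{i+1}-2Bc\ge Bc>\xi.$$

By Lemma 3(b), $x_{i+1,B}$ is committed. So $t_j$ is a valid end of a sweep. ∎

### 3.5 Lower bound

**Theorem 1 (every schedule is slow).** For all integers $b,n\ge2$, the MDP $\mathcal M_{b,n}$ has $4bn+2$ states, $8bn+1$ actions, rewards in $\{0,1\}$ and horizon $H=(4bn)^{15n+1}$. Its transition probabilities are rationals with $O(n\log(bn))$ bits. For every schedule $(\beta_k,\tau_k)$ and every $k<b^n$, the iterates (3) satisfy

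$$V^*(x_{1B})-V^{\pi_k}(x_{1B})>\frac1{40}.$$

*Proof.* The size claims follow from Section 3.1. By Lemma 5 and downward induction on $i$, every sweep $(k,k')$ of level $i$ has $k'-k\ge b^{n-i+1}$. If $z=x_{1B}$ is committed at time $k$, then $(0,k)$ is a sweep of level $1$. So $z$ is open at every time $k<b^n$.

Fix such a $k$, and let $v=V^{\pi_k}$ be the unregularised value. Its entries lie in $[0,1]$, so $|F(v)|\le\|F\|$ for every form $F$. The advantages at $z$ average to zero, and commit has probability at most $1/2$. Hence

$$u_z(v)\le\max_{F\in\mathcal F}F(v)+|C_z(v)|\le\frac1{128}+2\alpha_1.$$

By (5), $u_z^*\ge\kappa^{B-1}/8-Bc_1\ge1/(8e)-1/80$. Also $M(V^*)\ge M(v)$, because $M$ has nonnegative coefficients. Therefore

$$V^*(z)-v_z\ge u_z^*-u_z(v)\ge\frac1{8e}-\frac1{80}-\frac1{128}-2\alpha_1>\frac1{40}.\qquad∎$$

### 3.6 Interpretation

Two choices of $b$ give the statements in the abstract.

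| Choice | States | Iterations required |
|---|---|---|
| $b=2$ | $S=8n+2$ | at least $2^{(S-2)/8}$ |
| $b=n$ | $S=4n^2+2=O(\log^2H)$ | at least $n^n\ge H^{1/62}$ |

The MDP is fixed before the schedule is chosen. Any rule for adapting the coefficients produces some schedule when run on it. The theorem therefore covers KL targeting, exact line search, annealing and optimisation of the whole schedule in advance.

A long horizon is necessary for such a result, since a suitable schedule reaches accuracy $\delta$ in $O(H\log(1/\delta))$ iterations [11]. The second row shows that a polynomial dependence on $H$ cannot be exchanged for any polynomial dependence on the numbers of states and actions.

## 4 Per-sample coefficients

### 4.1 The hard MDP

The clipped step ignores the size of an advantage, so the rates $\alpha_z$ do not hold it back.

**Theorem 2 (separation).** On $\mathcal M_{2,n}$, the clipped step (4) reaches $V^*(x_{1B})-V^{\pi_k}(x_{1B})\le1/n$ within $O(\epsilon^{-1}n^5\log n)$ iterations.

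*Proof.* In each state, the positive and negative parts of the advantage have equal mean under $\pi_k$. Hence (4) gives

$$\sum_a\pi_{k+1}(a|s)A^{\pi_k}(s,a)\ge e^{-\epsilon}\sinh(\epsilon)\sum_a\pi_k(a|s)\,|A^{\pi_k}(s,a)|\ge0. \tag{13}$$

By (1), $V^{\pi_k}$ is nondecreasing in every state.

Fix $z=x_{1j}$. Call a time *bad for $z$* if $\Delta_z-u_z>1/N$ at the current value vector. For each decoy put
$$\ell(F)=\log\frac{\pi(F|z)}{\pi(\text{commit}\,|\,z)}.$$
At a bad time, commit has advantage greater than $\alpha_1/N$, so no $\ell(F)$ increases. The advantages average to zero and are at least $-1$. Thus some decoy has negative advantage and $\ell(F)\ge\log(\alpha_1/(2N^2))$. Its $\ell(F)$ falls by $2\epsilon$.

At time $k$ every $\ell(F)$ is at most $2\epsilon k$. A run of consecutive bad times starting at $k$ therefore has length at most $2N(k+\Lambda)$, where

$$\Lambda=1+\frac{\log(2N^2/\alpha_1)}{2\epsilon}=O(\epsilon^{-1}n\log n).$$

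Here $B=4$. Applying the bound four times gives $k_1\le k_2\le k_3\le k_4=O(N^4\Lambda)$ such that $k_j$ is not bad for $x_{1j}$.

Let $h_j=V^*(x_{1j})-V^{\pi_{k_j}}(x_{1j})$ and $h_0=M(V^*)-M(V^{\pi_0})$. The targets of these four units are positive at $V^*$, so $u^*_z=\Delta_z(u^*)$ for each of them. Monotonicity of the values now gives

$$h_1\le h_0+1/N,\qquad h_j\le\kappa h_{j-1}+h_0/B+1/N\quad(j\ge2).$$

Hence $h_4\le h_0+4/N$.

Under $\pi_0$ the advantages average to zero with equal weights, which gives $u_z\ge-2/m-1/N\ge-2/N$ for every unit. By (5), $u_z^*\le1/8$ on the eight units of level $1$, and $u^*_z\le N^{-2}$ on the others. So (6) gives $h_0\le4/N$, and $h_4\le8/N=1/n$. ∎

For $n\ge40$, the clipped step thus reaches in polynomially many iterations an accuracy that every scalar schedule needs at least $2^n$ iterations to reach.

### 4.2 Every MDP

Now take any MDP, let $D=S|\mathcal A|$, and fix an accuracy $\delta\in(0,1)$. Occupancies start from the uniform distribution on states. We use the logarithmic barrier of interior-point methods [25], applied through the reward.

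Start from $\pi_0$ with $\mu=1$ and $\epsilon=1/(128S^2D)$. In each iteration, compute the advantage $\tilde A$ of the current policy $\pi$ for the reward $\tilde r=r+\mu/q^\pi$, and put $X=H\langle q^\pi,|\tilde A|\rangle$.

1. If $X>\mu/2$, take the clipped step (4) with $\tilde A$ in place of $A^\pi$.
2. If $X\le\mu/2$ and $\mu SD>\delta$, halve $\mu$.
3. Otherwise stop.

**Theorem 3 (logarithmic dependence on the horizon).** On every MDP, this method stops after

$$O\Big(S^4|\mathcal A|^2\log\frac{2S|\mathcal A|H}{\delta}\Big)$$

iterations, with $\|V^*-V^\pi\|_\infty\le\delta$.

*Proof.* Put $J(\pi)=\langle q^\pi,r\rangle$ and $J_\mu(\pi)=J(\pi)+\mu\sum_{s,a}\log q^\pi(s,a)$.

*Stability.* The state occupancy is the stationary distribution of the positive matrix with entries $\gamma P_\pi(s,s')+(1-\gamma)/S$. By the Markov chain tree theorem [26], the stationary probability of $s$ is proportional to a sum over spanning trees directed towards $s$. Each term is the product of the $S-1$ matrix entries on the edges of the tree.

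A clipped step from $\pi$ to $\pi'$ changes each action probability, and hence each matrix entry, by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. The occupancies of states and of state–action pairs therefore change by factors in $[e^{-4S\epsilon},e^{4S\epsilon}]$, whatever the horizon. This is the entrywise perturbation bound of [27].

*Progress.* Use $x\ge e^x-1-x^2$ for $|x|\le1$, followed by (1) and (13). When $X>\mu/2$,

$$
\begin{aligned}
J_\mu(\pi')-J_\mu(\pi)&\ge\langle q^{\pi'}-q^\pi,\tilde r\rangle-16\mu DS^2\epsilon^2\\
&\ge e^{-4S\epsilon-\epsilon}\,\epsilon X-\epsilon\mu/8\;\ge\;\epsilon\mu/8.
\end{aligned}
$$

*Certificate.* If $X\le\mu/2$, then $H\tilde A\le\mu/(2q^\pi)$ at every pair. Applying (1) to $\tilde r$ gives, for every policy $\hat\pi$,

$$J(\hat\pi)-J(\pi)+\frac\mu2\sum_{s,a}\frac{q^{\hat\pi}(s,a)}{q^\pi(s,a)}\le\mu D. \tag{14}$$

Since $J$ is the average of the values over states, (14) gives $\|V^*-V^\pi\|_\infty\le\mu SD$. This proves the accuracy claim.

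*Counting.* Since $\log x\le x$, (14) also gives $J_{\mu/2}(\hat\pi)-J_{\mu/2}(\pi)\le\mu D$. So each phase after the first starts within $2\mu D$ of the supremum of $J_\mu$, where $\mu$ is the parameter of that phase. Such a phase contains at most $16D/\epsilon$ clipped steps.

Initially $q^{\pi_0}\ge1/(HD)$, so the first phase contains at most $8(1+D\log(HD))/\epsilon$ clipped steps. There are $O(\log(2SD/\delta))$ phases, and $D/\epsilon=128S^4|\mathcal A|^2$. ∎

## 5 Discussion

Theorems 1 and 2 give a worst-case form of the distinction proposed in [3]. The two updates in the separation use the same exact advantages and the same exponential reweighting. They differ only in whether the coefficient is shared between samples, and their iteration counts differ exponentially. Theorem 3 identifies a useful property of bounded ratios: they control relative changes in occupancy with no dependence on the horizon.

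The results concern tabular policies with exact evaluation, so they do not explain the benchmark scores in [3]. Three further limits should be noted.

- The penalty in [1, 3] is $\mathrm{KL}(\pi_k\|p)$, whereas (3) uses $\mathrm{KL}(p\|\pi_k)$, as most of the convergence literature does. Both give the same natural gradient step. Theorem 1 does not cover exact maximisation with the former penalty.
- The clipped step normalises after clipping. It is an idealisation of the inner loop of PPO-Clip.
- Theorem 3 uses a reward bonus and is not faster than linear programming. Its content is that policy evaluation and a state-by-state clipped update suffice for a logarithmic dependence on the horizon.

## 6 Future work

**The exponent of the horizon.** With polylogarithmically many states, the worst-case cost of the best schedule at constant accuracy lies between $H^{1/62}$ and $O(H)$. We have not optimised the constant, and we do not know the true exponent.

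**Other divergences and fewer actions.** Lemma 2 relies on the exponential form of the update and on $\Theta(S)$ decoys per state. It would be useful to extend it to other penalties and to MDPs with two actions.

**Removing the bonus.** Is there a simple per-sample coefficient, applied to the true advantages, that matches Theorem 3 on every MDP? Such a rule would give a polynomial-time method that improves the value of every state monotonically.

## References

1. J. Schulman, F. Wolski, P. Dhariwal, A. Radford and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
2. J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. ICML, 2015.
3. R. Colletti and R. Holzinger. KLip-PPO: A per-sample KL perspective on PPO-Clip. arXiv:2606.23932, 2026.
4. S. Kakade. A natural policy gradient. NIPS, 2001.
5. A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.
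6. J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. AISTATS, 2021.
7. L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.
8. S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.
9. G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. Mathematical Programming, 2023.
10. C. Ju and G. Lan. Strongly-polynomial time and validation analysis of policy gradient methods. Preprint, 2024.
11. E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS, 2023.
12. G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.
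13. M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. ORSA Journal on Computing, 1994.
14. O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. LICS, 2009.
15. J. Fearnley. Exponential lower bounds for policy iteration. ICALP, 2010.
16. R. Hollanders, J.-C. Delvenne and R. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. CDC, 2012.
17. J. Fearnley and R. Savani. The complexity of the simplex method. STOC, 2015.
18. Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. ISAAC, 2023.
19. N.-C. Huang, P.-C. Hsieh, K.-H. Ho and I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. AAAI, 2024.
20. L. Döring, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach and S. Weissmann. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386, 2026.
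21. Q. Dai, Y. Liu and Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.
22. N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. NeurIPS, 2020.
23. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
24. B. Liu, Q. Cai, Z. Yang and Z. Wang. Neural trust region/proximal policy optimization attains globally optimal policy. NeurIPS, 2019.
25. N. Karmarkar. A new polynomial-time algorithm for linear programming. Combinatorica, 1984.
26. V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. Statistics & Probability Letters, 1989.
27. C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numerische Mathematik, 1993.
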